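# On the noise level at which convex penalties become optimal for matrices with orthogonal columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when convex penalties are as good as any other method for denoising a large matrix with orthogonal columns. A $d\times T$ matrix $W$ is observed in Gaussian noise of variance $\sigma^2$, with $T/d\to c\in(0,1]$. Its squared column lengths are of order $d\sigma^2$ and have a limiting distribution, and the penalty may depend on them. We give an explicit asymptotically minimax estimator, and prove that some convex penalty attains its risk if and only if $\theta=\lim\|W\|_F^2/(d^2\sigma^2)$ is at most a critical value. This value is exactly $1/2$ for columns of equal length. For unequal lengths it lies between $1/12$ and $9/2$, and tends to $1/2$ as $c\to0$, uniformly over their distribution. For equal lengths we also compute the best asymptotic risk under a prescribed amount of non-convexity. The results carry over to prediction with a square orthogonal matrix and a shared, well-conditioned design.

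## 1 Introduction

When several linear models are learned together, it is sometimes known that they should point in different directions. This happens with unrelated tasks [16] and with classifiers at different levels of a taxonomy [21]. Zhou, Xiao and Wu [21] exploit it by penalizing the absolute inner products between models, with a ridge term large enough to make the penalty convex. Vervier et al. [20] asked whether convexity is worth this extra term. They varied its weight, and their simulations favored non-convex penalties at low noise and convex ones at high noise. These experiments concern one family of penalties. They leave open whether a better convex penalty would remove the gap, and where the change of regime takes place.

Several lines of work bear on this question. Chandrasekaran et al. [7] recover a square orthogonal matrix by convex optimization from about $3d^2/4$ noiseless Gaussian measurements, although it has only about $d^2/2$ degrees of freedom. Gribonval [9] showed that a posterior mean in Gaussian noise is always a penalized least squares estimator, and the penalty is convex exactly when the observation has a log-concave density [10]. That criterion involves all possible observations, including those too rare to affect the risk. Celentano and Montanari [6] obtained asymptotic barriers for convex penalties when the signal has independent coordinates, and [17] treats more general designs with separable penalties. Orthogonality, however, couples all the coordinates. Finally, optimal denoisers are known for priors invariant under rotations on both sides [4, 18], which covers orthogonal columns only when their lengths are equal.

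In this work we compare all convex penalties with all estimators, for Gaussian denoising with $T$ proportional to $d$ and column lengths comparable to the length of the noise. We first solve the estimation problem for any limiting distribution of the lengths (Theorem 1). We then reduce the existence of an optimal convex penalty to the positivity of one explicit random matrix (Theorem 2). For equal lengths this can be decided exactly (Theorem 3). In the limit, the condition reads

$$\sigma^2\ \ge\ \frac{2\,\|W\|_F^2}{d^2}.$$

Below this noise level every convex penalty loses a positive amount, which we compute. Above it, no estimator improves on the best convex penalty. For unequal lengths there is still a single critical noise level. The same formula gives it within absolute constant factors, and exactly as $T/d\to0$ (Theorem 4). Section 6 transfers these results to regression with as many tasks as features, the shape simulated in [20].

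## 2 An optimal estimator for matrices with orthogonal columns

Let $T\le d$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$. We observe

$$Y=W+G,\qquad W\in\mathcal O_\Lambda=\{W\in\mathbb R^{d\times T}:W^\top W=\Lambda\},$$

where $G$ has independent $N(0,1/d)$ entries. Data with noise variance $\sigma^2$ take this form after division by $\sigma\sqrt d$. All limits are taken as $d\to\infty$ under the following assumption.

**(A)** $T/d\to c\in(0,1]$, the $\lambda_j$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\mu$.

We set $\theta=c\int\lambda\,d\mu$, which is $\lim\|W\|_F^2/(d^2\sigma^2)$ in the original units. The risk of an estimator is

$$\mathcal R(\hat W)=\sup_{W\in\mathcal O_\Lambda}\frac1d\,\mathbb E\|\hat W(Y)-W\|_F^2 .$$

Let $\mathcal R_d$ be its minimum over all estimators. We call a sequence of estimators *optimal* if $\mathcal R(\hat W)-\mathcal R_d\to0$.

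Write $W=Q\Lambda^{1/2}$, and let $Q$ be uniform among matrices with orthonormal columns. Under this prior we put $\bar W=\mathbb E[W\mid Y]$ and $\|A\|_d^2=d^{-1}\mathbb E\|A\|_F^2$. An estimator is *equivariant* if $\hat W(OY)=O\hat W(Y)$ for all $O\in O(d)$. Such an estimator has constant risk on $\mathcal O_\Lambda$. Since $\bar W$ is equivariant, it is minimax, and

$$\mathcal R(\hat W)\ge\mathcal R_d+\|\hat W-\bar W\|_d^2,\tag{1}$$

with equality for equivariant $\hat W$.

We write $\operatorname{tr}=d^{-1}\operatorname{Tr}$, identify scalars with multiples of the identity, and use two standard facts freely. First, $\|G\|_{\rm op}\le3$ outside an event of exponentially small probability, which does not affect our limits. Second, let $A,A'$ be symmetric with spectra in a fixed compact interval on which $\varphi$ is continuous. Then $\operatorname{tr}(A-A')^2\to0$ implies $\operatorname{tr}(\varphi(A)-\varphi(A'))^2\to0$, by polynomial approximation.

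To describe the limit of $\bar W$, define

$$m(k)=c\int\frac{\lambda}{k+\lambda}\,d\mu(\lambda),\qquad \chi(k)=k\,\bigl(k-1+m(k)\bigr).$$

The function $k-1+m(k)$ is strictly convex on $[0,\infty)$, equals $c-1\le0$ at zero, and tends to infinity. Let $k_0\ge0$ be its largest zero. Then $\chi$ is an increasing bijection from $[k_0,\infty)$ to $[0,\infty)$, and its inverse $h$ is analytic on $(0,\infty)$. For $s>0$ put $f(s)=s/h(s^2)$. With $k=h(s^2)$ we have

$$f(s)^2=1-\frac{1-c}{k}-c\int\frac{d\mu(\lambda)}{k+\lambda}.\tag{2}$$

Thus $f$ is increasing with values in $(0,1)$. Substituting $k=s/f$ in (2) gives a scalar equation from which it can be computed.

For a singular value decomposition $J=\sum_i s_iu_iv_i^\top$, write $\phi[J]=\sum_i\phi(s_i)u_iv_i^\top$. From now on,

$$J=Y\Lambda^{1/2},\qquad S=J^\top J,\qquad H=h(S),\qquad M=\Lambda^{1/2}H^{-1}\Lambda^{1/2},$$

and our estimator is

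$$W^\circ=f[J]\,\Lambda^{1/2}=YM.\tag{3}$$

**Theorem 1.** *Under (A), $\|W^\circ-\bar W\|_d\to0$, so $W^\circ$ is optimal. Moreover, $d^{-1}\sum_i\delta_{s_i^2}$ converges weakly in probability to an atomless measure $\rho$ of mass $c$.*

*Proof.* We first show that the singular values of $J$ do not cluster. For a smooth, odd, Lipschitz function $\phi$, the divergence of $J\mapsto\phi[J]$ is, by [5],

$$\sum_i\phi'(s_i)+(d-T)\sum_i\frac{\phi(s_i)}{s_i}+\sum_{i<j}\left(\frac{\phi(s_i)-\phi(s_j)}{s_i-s_j}+\frac{\phi(s_i)+\phi(s_j)}{s_i+s_j}\right).$$

By Gaussian integration by parts, its expectation is $d\,\mathbb E\langle G\Lambda^{-1/2},\phi[J]\rangle=O(d^2\|\phi\|_\infty)$. Given an interval $I\subset[0,\infty)$, choose $\phi$ nondecreasing, with $\phi'=1$ on $I$ and $\|\phi\|_\infty\le2|I|$. All terms are then nonnegative, so the number $n(I)$ of singular values in $I$ satisfies

$$\mathbb E\,n(I)^2\le C|I|\,d^2.\tag{4}$$

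Next we compute local averages of the overlaps $o_i=u_i^\top Qv_i\in[-1,1]$. We use a weighted resolvent as in [13], and derive equations of the type studied in [11]. By invariance we may fix $Q$. Put

$$\rho_d=\frac1d\sum_i\delta_{s_i^2},\qquad\nu_d=\frac1d\sum_i s_io_i\,\delta_{s_i^2},\qquad R=(z-S)^{-1}\quad(z\notin\mathbb R).$$

The Stieltjes transforms of $\nu_d$ and $x\,\rho_d(dx)$ are $\operatorname{tr}Q^\top JR$ and $\operatorname{tr}SR$. These traces, and $\operatorname{tr}\Lambda R$, have variance $O(d^{-2})$ by the Gaussian Poincaré inequality. Pass to a subsequence along which $\mathbb E\rho_d\to\rho$ and $\mathbb E\nu_d\to\nu$. The limits have compact support, and $\rho$ is atomless by (4). Set

$$A(z)=\int\frac{\nu(dx)}{z-x},\qquad B(z)=\int\frac{x\,\rho(dx)}{z-x}.$$

Let $r_j=\mathbb ER_{jj}$, $a_j=\mathbb E(Q^\top JR)_{jj}$ and $\ell=\mathbb E\operatorname{tr}\Lambda R$. We have $J=Q\Lambda+G\Lambda^{1/2}$ and

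$$\frac{\partial(JR)_{ij}}{\partial J_{ij}}=R_{jj}+(JRJ^\top)_{ii}R_{jj}+(JR)_{ij}^2,\qquad
\frac{\partial R_{lj}}{\partial J_{il}}=R_{ll}(JR)_{ij}+(JR)_{il}R_{lj}.$$

Integrate by parts in $(J^\top JR)_{jj}$ and in $(Q^\top JR)_{jj}$. The last term of each derivative contributes $O(1/d)$, and we obtain, uniformly in $j$,

$$zr_j-1=\lambda_ja_j+\lambda_j(1+B)r_j+o(1),\qquad a_j=\lambda_jr_j+\ell a_j+o(1).$$

Summing the second equation gives $(1+A)(1-\ell)\to1$, so $a_j=(1+A)\lambda_jr_j+o(1)$.

Take $|z|$ large, so that $A,B=O(1/|z|)$, and let $k_\pm\sim\pm\sqrt z$ be the roots of

$$(1+A)k^2-(1+B)k=z.\tag{5}$$

Then $z-\lambda(1+B)-\lambda^2(1+A)=-(1+A)(\lambda+k_+)(\lambda+k_-)$. The two equations become

$$a_j=\frac{-\lambda_j}{(\lambda_j+k_+)(\lambda_j+k_-)}+o(1),\qquad zr_j-1=(\lambda_j+k_++k_-)\,a_j+o(1).\tag{6}$$

Since $d^{-1}\sum a_j\to A$ and $d^{-1}\sum(zr_j-1)\to B$, it follows that

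$$k_\pm A-B=m(k_\pm).\tag{7}$$

Inserting (7) in (5) gives $\chi(k_\pm)=z$. Now let $z$ tend to a large real number $x$. Then $k_+=h(x)$, and $k_-$ is the unique large negative solution of $\chi(k)=x$. Equations (7) therefore determine $A$ and $B$. Hence the whole sequences $\rho_d,\nu_d$ converge weakly in probability.

The identity $hA-B=m(h)$ extends analytically to the upper half of a complex neighborhood of $(0,\infty)$. Both $h$ and $m(h)$ are analytic and real on this half-line, so Stieltjes inversion gives

$$h(x)\,\nu(dx)=x\,\rho(dx).\tag{8}$$

As $\rho$ has no atoms and $|o_i|\le1$, we conclude that for every interval $I$,

$$\frac1d\sum_{i:\,s_i^2\in I}\bigl(o_i-f(s_i)\bigr)\to0\quad\text{in }L^1.\tag{9}$$

It remains to pass from averages to the posterior mean. The posterior density of $Q$ is proportional to $e^{d\langle Q,J\rangle}$. Hence $\mathbb E[Q\mid Y]$ is the gradient of $d^{-1}\log\int e^{d\langle Q,J\rangle}dQ$, a convex function of $J$ that is invariant under orthogonal transformations on both sides. By [14], this gradient is $\sum_i\eta_iu_iv_i^\top$, with nonnegative $\eta_i$ ordered like the $s_i$. Also $\eta_i=\mathbb E[o_i\mid Y]\le1$, so (9) holds with $\eta_i$ in place of $o_i$.

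Split $[0,\infty)$ into $n$ intervals of $\rho$-mass $c/n$. Within each interval, the mean of $\eta_i-f(s_i)$ tends to zero in probability. The oscillations of $\eta_i$ over the intervals sum to at most one, and so do those of $f(s_i)$. Therefore

$$\limsup_{d\to\infty}\ \mathbb E\,\frac1d\sum_i|\eta_i-f(s_i)|\le\frac{2c}{n}.$$

Since $n$ is arbitrary and $|\eta_i-f(s_i)|\le1$, the theorem follows from (1). ∎

The posterior normalizing constant is a real, rectangular version of the external field integral of Brézin and Gross [3]. Its gradient takes the simple form (2) because the observation is drawn from the same model as the prior.

The estimator can be used without knowing the lengths. Replace $\lambda_j$ by $\hat\lambda_j=(\|y_j\|^2-1)_+$, where $y_j$ is the $j$th column of $Y$, and replace $(c,\mu)$ by their empirical versions. Then $\max_j|\hat\lambda_j-\lambda_j|\to0$ in probability, and the resulting function, which is bounded by one, converges to $f$ locally uniformly on $(0,\infty)$. Since $\rho(\{0\})=0$, the estimator changes by $o(1)$ in $\|\cdot\|_d$ and remains optimal.

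## 3 How convex an optimal penalty can be

We now consider estimators of the form

$$\hat W_\Omega(Y)=\arg\min_W\ \tfrac12\|Y-W\|_F^2+\Omega(W).$$

The penalty is proper and lower semicontinuous. It may take the value $+\infty$ and may depend on $d$, $T$ and $\Lambda$. Following the idea in [20] of varying the ridge term, we call $\Omega$ *$\gamma$-convex* if $\Omega-\frac\gamma2\|\cdot\|_F^2$ is convex. Convex penalties correspond to $\gamma=0$, and negative values allow some concavity.

Fix $\gamma>-1$ and put $L=1/(1+\gamma)$. By the duality between strong convexity and smoothness, the estimators given by $\gamma$-convex penalties are exactly the maps $\nabla\Phi$ such that

$$\Phi\quad\text{and}\quad\tfrac L2\|\cdot\|_F^2-\Phi\quad\text{are both convex.}\tag{10}$$

The correspondence is $\Omega=\Phi^*-\frac12\|\cdot\|_F^2$, where $\Phi^*$ is the Fenchel conjugate.

The estimator $W^\circ$ is itself a gradient. Let $\psi(x)=\int_0^xdx'/h(x')$ and

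$$\Phi_0(Y)=\sum_i\int_0^{s_i}f(s)\,ds=\tfrac12\operatorname{Tr}\psi\bigl(\Lambda^{1/2}Y^\top Y\Lambda^{1/2}\bigr).\tag{11}$$

The first expression shows that $\Phi_0$ is convex in $Y$, with gradient $W^\circ$ at matrices of full rank [14]. Thus $W^\circ$ is the estimator of the possibly non-convex penalty $\Phi_0^*-\frac12\|\cdot\|_F^2$. Since $\psi$ is concave, the second expression shows that $\Phi_0$ is also *concave in the Gram matrix* $Y^\top Y$.

Write $P_-\succeq0$ for the negative part of a symmetric matrix $P$, and define

$$\Delta_\gamma(c,\mu)=\lim_{d\to\infty}\bigl\|\bigl(H-(1+\gamma)\Lambda\bigr)_-\bigr\|_d^2 .$$

This limit exists and depends only on $\gamma$, $c$ and $\mu$. Indeed, Wick's formula gives such a limit for the expected normalized trace of every product of copies of $S$ and $\Lambda$, and continuous functions are approximated by polynomials.

**Theorem 2.** *Assume (A) and let $\gamma>-1$. If $\Delta_\gamma=0$, some sequence of $\gamma$-convex penalties is optimal. If $\Delta_\gamma>0$, then $\liminf(\mathcal R(\hat W)-\mathcal R_d)>0$ for every sequence of $L$-Lipschitz estimators, and in particular for every sequence of $\gamma$-convex penalties.*

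*Proof.* Suppose that $\Delta_\gamma=0$. The function $U_0=\frac L2\|\cdot\|_F^2-\Phi_0$ is bounded below, because $f\le1$. Let $U$ be its convex envelope and put $\Phi=\frac L2\|\cdot\|_F^2-U$. Then

$$\Phi(Y)=\sup_Z\ \mathbb E\Bigl[\Phi_0(Y+Z)-\tfrac L2\|Z\|_F^2\Bigr],$$

where $Z$ ranges over centered random matrices with finite support. So $\Phi$ is convex and satisfies (10). Its gradient is equivariant, is $L$-Lipschitz, and vanishes at zero.

Consider a full-rank $Y$ at which $H\succeq(1+\gamma)\Lambda$, that is, $M\preceq L$. We argue as for the variational Gram functions of [12]. By concavity in the Gram matrix, every $Y'$ satisfies

$$U_0(Y')-U_0(Y)\ge\tfrac12\langle L-M,\ Y'^\top Y'-Y^\top Y\rangle\ge\langle Y(L-M),\,Y'-Y\rangle .$$

This affine minorant of $U_0$ also supports $U$ at $Y$. Hence $\nabla\Phi(Y)=YM=W^\circ(Y)$.

We now move a typical observation to such a point. Let $O=JS^{-1/2}$ and

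$$\tilde H=H+\bigl(H-(1+\gamma)\Lambda\bigr)_-,\qquad\tilde Y=O\,\chi(\tilde H)^{1/2}\Lambda^{-1/2}.$$

Since $\tilde H\succeq H\succ k_0$, the matrix $\tilde Y$ has full rank, and its associated matrix $H$ is $\tilde H$. Since $\tilde H\succeq(1+\gamma)\Lambda$, we get $\nabla\Phi(\tilde Y)=W^\circ(\tilde Y)$.

The function $\varphi(k)=\sqrt{\chi(k)}/k$ extends continuously to $[k_0,\infty)$ by (2), and

$$\tilde Y-Y=O\bigl(\chi(\tilde H)^{1/2}-\chi(H)^{1/2}\bigr)\Lambda^{-1/2},\qquad W^\circ(\tilde Y)-W^\circ(Y)=O\bigl(\varphi(\tilde H)-\varphi(H)\bigr)\Lambda^{1/2}.$$

By assumption $\|\tilde H-H\|_d\to0$, so both differences tend to zero in $\|\cdot\|_d$. As $\nabla\Phi$ is $L$-Lipschitz, $\|\nabla\Phi-W^\circ\|_d\to0$. Theorem 1 and (1) show that $\nabla\Phi$ is optimal.

For the converse, call a map $V$ *monotone* if $\langle V(Y)-V(Y'),Y-Y'\rangle\ge0$ for all $Y,Y'$. If $\hat W$ is $L$-Lipschitz, then $V(Y)=LY-\hat W(Y)$ is monotone. By Theorem 1 and (1), the following lemma finishes the proof.

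**Lemma 1.** *If $\Delta_\gamma>0$, then $\liminf\|V-(LY-W^\circ)\|_d>0$ for every sequence of continuous monotone maps $V$.*

To prove it, replace $V(Y)$ by the average of $O^\top V(OY)$ over $O\in O(d)$. This preserves monotonicity, makes $V$ equivariant, and does not increase the distance to $LY-W^\circ$. Comparing $Y$ with its reflection $(I-2uu^\top)Y$ then gives

$$u^\top V(Y)\,Y^\top u\ge0\qquad\text{for every unit vector }u.\tag{12}$$

The matrix $(H-(1+\gamma)\Lambda)_-$ has bounded operator norm, and $M^{-1}=\Lambda^{-1/2}H\Lambda^{-1/2}$. So $\Delta_\gamma>0$ implies that there are $\varepsilon,\delta>0$ such that, for large $d$ and with probability at least $2\delta$, the matrix $M$ has at least $2\delta d$ eigenvalues above $L+\varepsilon$. By (4) there is $b>0$ such that, with probability at least $1-\delta$, the matrix $Y$ has at most $\delta d$ singular values below $b$ and none above $1/b$.

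On both events, intersect the span of those eigenvectors of $M$ with the span of the right singular vectors of $Y$ whose singular values are at least $b$. The intersection has dimension at least $\delta d$. Every unit vector $u$ in the range of $Y$ for which $Y^\top u$ lies in this intersection satisfies

$$u^\top(LY-W^\circ)Y^\top u=(Y^\top u)^\top(L-M)(Y^\top u)\le-\varepsilon b^2 .$$

With (12), this gives $\|u^\top(V-LY+W^\circ)\|\ge\varepsilon b^3$. Summing over an orthonormal basis of these vectors $u$ yields $\|V-LY+W^\circ\|_d^2\ge\delta^2\varepsilon^2b^6$. ∎

## 4 Columns of equal length

Let $\Lambda=\lambda I$, so that $\theta=c\lambda$, and put $g=g(x)=h(x)/\lambda-1$. The estimator $W^\circ$ replaces each singular value $y$ of $Y$ by $y/(1+g(\lambda y^2))$. It acts like ridge regression with a parameter that increases with the singular value, and this parameter can be negative.

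**Theorem 3.** *Let $\Lambda=\lambda I$ with $\lambda>0$, and let $T/d\to c\in(0,1]$. Then*

$$\rho(dx)=\frac{1+g}{2\pi x}\sqrt{\Bigl(\frac{4\theta}{2+g}-(1-\lambda g)^2\Bigr)_+}\;dx,\qquad
\mathcal R_d\to\int\Bigl(\frac{1-c}{1+g}+\frac{c}{2+g}\Bigr)d\rho .$$

*For every $\gamma>-1$,*

$$\inf_{\Omega\ \gamma\text{-convex}}\mathcal R(\hat W_\Omega)-\mathcal R_d\ \longrightarrow\ \int\frac x\lambda\Bigl(\frac1{1+g}-\frac1{1+\gamma}\Bigr)_+^2d\rho .\tag{13}$$

*This limit is zero if and only if $\gamma\le\gamma^*$, where $\gamma^*$ is the middle root, counted with multiplicity, of*

$$(2+\gamma)(1-\lambda\gamma)^2=4\theta.\tag{14}$$

*In particular, some sequence of convex penalties is optimal if and only if $\theta\le1/2$.*

*Proof.* Equations (6) give

$$A=\frac{-c\lambda}{(\lambda+k_+)(\lambda+k_-)},\qquad B=(\lambda+k_++k_-)A.$$

By (5), $(k_++k_-)(1+A)=1+B$, and hence $k_++k_-=1+\lambda A$. Eliminating $k_-$ and using $k_+=\lambda(1+g)$, we find

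$$\lambda A^2+(1-\lambda g)A+\frac c{2+g}=0 .$$

This identity extends analytically up to the positive axis, near which it forces $A$ to be locally bounded. Stieltjes inversion and (8) give the density of $\rho$. The limit of $\mathcal R_d=\operatorname{tr}\Lambda-\|\bar W\|_d^2$ is $\lambda\int(1-f(\sqrt x)^2)\,d\rho$, which has the stated form by (2).

To prove (13), write $Y=\sum_iy_iu_iv_i^\top$ and $g_i=g(\lambda y_i^2)$. After the averaging used in Lemma 1, inequality (12) with $u=u_i$ says that $u_i^\top\hat Wv_i\le Ly_i$. Therefore every $L$-Lipschitz estimator satisfies

$$\|\hat W-W^\circ\|_d^2\ge\mathbb E\,\frac1d\sum_iy_i^2\Bigl(\frac1{1+g_i}-L\Bigr)_+^2 .$$

Equality holds for $\hat W=\phi[Y]$, where

$$\phi(y)=\frac{y}{1+\max\{\gamma,\ g(\lambda y^2)\}}=\min\bigl\{Ly,\ \sqrt\lambda\,f(\sqrt\lambda\,y)\bigr\}.\tag{15}$$

Both $\phi(y)$ and $Ly-\phi(y)$ are nonnegative and nondecreasing. By [14], $\Phi(Y)=\sum_i\int_0^{y_i}\phi$ satisfies (10), so this estimator comes from a $\gamma$-convex penalty. Theorem 1 and (1) now give (13).

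We next locate the support of $\rho$. Let $p(g)=(2+g)(1-\lambda g)^2-4\theta$. As $x$ ranges over $(0,\infty)$, $g$ ranges over $(g_0,\infty)$, where $g_0=k_0/\lambda-1\ge-1$. Put $a=1-k_0=c/(2+g_0)>0$. Then $1-\lambda g_0=a+\lambda$, so $-2<g_0<1/\lambda$ and

$$p(g_0)=\frac{c\,(a-\lambda)^2}{a}\ge0,\qquad p(-2)=p(1/\lambda)<0 .$$

If $a\ne\lambda$, these points separate the three roots of $p$. If $a=\lambda$, then $\lambda\le1$ and $p'(g_0)=4\lambda(\lambda-1)\le0$, so $g_0$ is the middle root. In both cases the density is positive exactly for $g\in(\gamma^*,g_+)$, where $g_+>1/\lambda$ is the largest root. Hence (13) vanishes exactly when $\gamma\le\gamma^*$.

Finally, $p(0)=2-4\theta$. If $\theta\le1/2$, then $0\notin(\gamma^*,g_+)$, so $\gamma^*\ge0$. If $\theta>1/2$, then $\lambda>1/(2c)\ge1-c/2$. Thus $\chi(\lambda)>0$, which means that $g_0<0$. Together with $p(0)<0$, this gives $\gamma^*<0$. ∎

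Equation (14) gives the exact amount of concavity that an optimal penalty needs. Formula (15) shows what goes wrong with less: the optimal estimator enlarges the smallest singular values of $Y$, and an equivariant estimator from a convex penalty cannot do so.

Log-concavity of the whole law of $Y$ would predict a different threshold. The Hessian of its log-density at zero is $d(\lambda-1)I$, so log-concavity fails for every $\lambda>1$. Convex penalties nevertheless remain optimal up to $\lambda=1/(2c)$, which is much larger when $c$ is small.

As $\lambda\to\infty$, the image of $\rho$ under $\xi=\sqrt\lambda\,g$ tends to $\pi^{-1}\sqrt{(2c-\xi^2)_+}\,d\xi$. The minimax risk then tends to $c-c^2/2$, and the best convex risk to $c-c^2/4$. For square matrices we recover the fractions $1/2$ and $3/4$ recalled in the introduction.

We can also place the convex penalties tested in [20], namely $\frac\tau2\bigl(\beta\|W\|_F^2+\sum_{i\ne j}|w_i^\top w_j|\bigr)$ with $\beta\ge T-1$. Their optimality condition is $Y=\hat W(1+\tau(\beta+\Sigma))$, where $\Sigma$ is symmetric, has zero diagonal and has entries in $[-1,1]$. Since $\beta+\Sigma\succeq0$, we have $\|\hat W\|_{\rm op}\le\|Y\|_{\rm op}$ and

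$$\Bigl\|\hat W-\frac{Y}{1+\tau\beta}\Bigr\|_F\le\frac{\|\hat W\|_{\rm op}\|\Sigma\|_F}{\beta}\le2\|Y\|_{\rm op}.$$

This difference tends to zero in $\|\cdot\|_d$. In our limit these penalties are therefore equivalent to ridge regression, and the nonlinear rule (15) with $\gamma=0$ is strictly better at every noise level.

## 5 Columns of unequal lengths

We now fix $c$ and fix $\mu$ up to dilation. Changing the noise level dilates $\mu$, so $\theta$ is the only remaining parameter.

**Theorem 4.** *Under (A), there is a number $\theta^*$, depending only on $c$ and on $\mu$ up to dilation, such that some sequence of convex penalties is optimal if and only if $\theta\le\theta^*$. It satisfies*

$$\max\bigl\{1/\sqrt6,\ 1-3\sqrt c\,\bigr\}\ \le\ \sqrt{2\theta^*}\ \le\ 1+2\sqrt c .\tag{16}$$

*In particular $1/12\le\theta^*\le9/2$, and $\theta^*\to1/2$ as $c\to0$, uniformly in $\mu$.*

The proof uses two lemmas. The first shows that there is at most one change of regime. Let $\mu_s$ be the image of $\mu$ under multiplication by $s$.

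**Lemma 2.** *If $\Delta_0(c,\mu)=0$, then $\Delta_0(c,\mu_s)=0$ for all $s\in(0,1)$.*

*Proof.* Let $p$ be the density of $Y$. Differentiating the Gaussian convolution gives $-d^{-1}\nabla\log p=Y-\bar W$. By Theorem 2 and (10), there are differentiable convex functions $U$ and positive numbers $\varepsilon_d\to0$ such that

$$\|\nabla U-(Y-\bar W)\|_d\le\varepsilon_d.$$

Let $\pi$ be the density proportional to $\exp\bigl(-dU-\frac{d\varepsilon_d}2\|\cdot\|_F^2\bigr)$. The relative Fisher information

$$\mathcal I(p\,|\,\pi)=\mathbb E_p\|\nabla\log(p/\pi)\|_F^2$$

is $O(d^3\varepsilon_d^2)$. Since $\pi$ is $d\varepsilon_d$-strongly log-concave, the logarithmic Sobolev inequality [2] gives

$$\mathrm{KL}(p\,|\,\pi)\le\frac{\mathcal I(p\,|\,\pi)}{2d\varepsilon_d}=o(d^2).$$

Apply to both laws the map $Y\mapsto e^{-t}Y+\sqrt{1-e^{-2t}}\,G'$, where $G'$ is an independent copy of $G$. The resulting density $p_t$ is that of our model with $\Lambda$ replaced by $e^{-2t}\Lambda$. The density $\pi_t$ is smooth, and it is log-concave because convolution preserves log-concavity [15]. The relative de Bruijn identity [19] states that $\frac{d}{dt}\mathrm{KL}(p_t|\pi_t)=-d^{-1}\mathcal I(p_t|\pi_t)$. Hence

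$$\int_0^\infty\mathcal I(p_t\,|\,\pi_t)\,dt=o(d^3).$$

We can therefore choose times $t_d$ with $e^{-2t_d}\to s$ and $\mathcal I(p_{t_d}|\pi_{t_d})=o(d^3)$. The sequence $e^{-2t_d}\Lambda$ satisfies (A) with limit $\mu_s$. In that model, the monotone map $-d^{-1}\nabla\log\pi_{t_d}$ is within $o(1)$ of $Y-\bar W$ in $\|\cdot\|_d$. Theorem 1 and Lemma 1 give $\Delta_0(c,\mu_s)=0$. ∎

To locate the threshold, we compare $H-\Lambda$ with a Gaussian matrix. Fix $Q$, put $\Gamma=Q^\top G$, and define the symmetric matrix $\Xi$ by

$$\Xi_{ij}=\frac{\lambda_i\sqrt{\lambda_j}\,\Gamma_{ij}+\lambda_j\sqrt{\lambda_i}\,\Gamma_{ji}}{\lambda_i+\lambda_j}.$$

It is chosen so that $S=\Lambda^2+\Lambda\Xi+\Xi\Lambda+\Lambda^{1/2}G^\top G\Lambda^{1/2}$. Consequently, for every real $b$,

$$(\Lambda+\Xi+b)^2-S=2b\Lambda+(\Xi+b)^2-\Lambda^{1/2}G^\top G\Lambda^{1/2}.\tag{17}$$

The second lemma explains why the sum of the squared lengths is the relevant quantity.

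**Lemma 3.** *The expected number of eigenvalues of $\Xi$ outside any fixed neighborhood of $[-\sqrt{2\theta},\sqrt{2\theta}]$ is $o(d)$. The expected number in any fixed neighborhood of $-\sqrt{2\theta}$ is at least a positive multiple of $d$, for large $d$.*

*Proof.* The entries of $\Xi$ are independent up to symmetry. Their variances are $v_{ij}=\lambda_i\lambda_j/(d(\lambda_i+\lambda_j))$, doubled on the diagonal. For $R=(z-\Xi)^{-1}$ with $z\notin\mathbb R$, integration by parts gives

$$z\,\mathbb ER_{ii}-1=\sum_jv_{ij}\,\mathbb E\bigl(R_{ii}R_{jj}+R_{ij}^2\bigr).$$

Multiply by $\lambda_i/d$, sum over $i$, and symmetrize using $(\lambda_i+\lambda_j)v_{ij}=\lambda_i\lambda_j/d$. This is the device behind the moment identity for Chandrasekhar's $H$-function [8]. The terms $R_{ij}^2$ contribute $O(1/d)$, and $\operatorname{tr}\Lambda R$ has vanishing variance. So every limit point $\ell(z)$ of $\mathbb E\operatorname{tr}\Lambda R$ satisfies

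$$z\ell-\theta=\ell^2/2 .$$

Thus $\ell(z)=z-\sqrt{z^2-2\theta}$, the Stieltjes transform of a semicircle measure on $[-\sqrt{2\theta},\sqrt{2\theta}]$. The trace $\operatorname{tr}\Lambda R$ gives each eigenvalue of $\Xi$ a weight between $\min_j\lambda_j/d$ and $\max_j\lambda_j/d$, and both claims follow. ∎

*Proof of Theorem 4.* Fix $\delta>\sqrt c$. With probability tending to one, the singular values of $G$ lie in $[1-\delta,1+\delta]$, and $\|\Gamma\|_{\rm op}\le2\delta$.

The matrix $\Xi\Lambda^{-1/2}$ is the orthogonal projection of $\Gamma$ onto the subspace $\{\Lambda^{1/2}N:N=N^\top\}$. By Anderson's inequality [1], adding an independent vector to a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Hence $\|\Xi\Lambda^{-1/2}\|_{\rm op}\le2\delta$ with probability tending to one, which means that

$$\Xi^2\preceq4\delta^2\Lambda.\tag{18}$$

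We work on these events. Since $S=\chi(H)$ and $0\le k\,m(k)\le\min\{ck,\theta\}$, we have

$$H^2-H\preceq S,\qquad S\preceq H^2-(1-c)H,\qquad S\preceq H^2-H+\theta.\tag{19}$$

Each of these inequalities gives one bound in (16). We use repeatedly that, for symmetric matrices, $P^2\preceq P'^2$ and $P'\succeq0$ imply $P\preceq P'$.

*The upper bound.* Take $\delta\le3/2$ and $b=\frac12+2\delta$. Then $2b-(1+\delta)^2\ge\delta/2$, so (17) and (18) give

$$(\Lambda+\Xi+b)^2-S\ \succeq\ \frac{\Xi^2}{8\delta}+(\Xi+b)^2\ \succeq\ \frac{b^2}{1+8\delta}\ \ge\ \frac14 .$$

By (18) we also have $\Lambda+\Xi+b\succeq b-\delta^2>0$. The first inequality in (19) reads $(H-\frac12)^2\preceq S+\frac14$. Therefore

$$H-\Lambda\preceq1+2\delta+\Xi .$$

Choosing $\delta$ close to $\sqrt c$, Lemma 3 shows that $\Delta_0>0$ whenever $\sqrt{2\theta}>1+2\sqrt c$.

*The lower bound for small $c$.* We may assume $\sqrt c<1/3$. Take $\delta\le1/3$ and $b=\frac12-2\delta$. Then $2b-(1-\delta)^2\le-2\delta$ and $|2b|\le1-2\delta$, so

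$$(\Lambda+\Xi+b)^2-S\ \preceq\ (\Xi+b)^2-\frac{\Xi^2}{2\delta}\ \preceq\ \frac{b^2}{1-2\delta}\ \le\ \frac{(1-c)^2}4 .$$

The second inequality in (19) now gives $(\Lambda+\Xi+b)^2\preceq(H-\frac{1-c}2)^2$. Since $H\succeq k_0=1-m(k_0)\ge1-c$, we conclude that

$$H-\Lambda\succeq1-2\delta-\tfrac c2+\Xi\succeq1-3\delta+\Xi .$$

By Lemma 3, $\Delta_0=0$ whenever $\sqrt{2\theta}<1-3\sqrt c$.

*The absolute lower bound.* Suppose that $\theta<1/12$. Then $\chi(1/2)\le\theta-1/4<0$, so $H\succeq1/2$. Let $D=(\Xi^2+\theta-\frac14)_+$. Since $2\theta<\frac14-\theta$, Lemma 3 gives $\|D\|_d\to0$. By (17) with $b=0$ and the third inequality in (19),

$$(\Lambda+\Xi)^2\preceq S+\Xi^2\preceq(H-\tfrac12)^2+D .$$

The square root of the right-hand side is $H-\frac12+D'$ with $\|D'\|_d\to0$. Hence $H-\Lambda\succeq\frac12+\Xi-D'$. As $\sqrt{2\theta}<1/2$, Lemma 3 gives $\Delta_0=0$.

*The threshold.* By Lemma 2 and these bounds, the set of $s>0$ with $\Delta_0(c,\mu_s)=0$ is a nonempty bounded interval starting at zero. It contains its right endpoint $s^*$. Indeed, optimal convex penalties exist for $s\Lambda$ whenever $s<s^*$. They therefore exist for $s_d\Lambda$ if $s_d$ increases to $s^*$ slowly enough. This sequence satisfies (A) with limit $\mu_{s^*}$, so Theorem 2 gives $\Delta_0(c,\mu_{s^*})=0$. The number $\theta^*=s^*c\int\lambda\,d\mu$ has the required properties. ∎

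## 6 Regression with a shared design

Suppose that $d$ orthonormal models in dimension $d$, the columns of $O\in O(d)$, are observed through a common design $X\in\mathbb R^{n\times d}$:

$$Z=XO+\sigma E,$$

where $E$ has independent standard Gaussian entries. We use the prediction loss $\|X(\hat O-O)\|_F^2/(d^2\sigma^2)$, and define optimality as before. A penalized estimator minimizes $\frac12\|Z-XO'\|_F^2+\Omega(O')$ over $O'\in\mathbb R^{d\times d}$, where $\Omega$ may depend on $X$ and $\sigma$.

**Corollary 1.** *Suppose that the eigenvalues of $X^\top X/d$ stay in a fixed compact subset of $(0,\infty)$, and that their empirical distribution converges to a law with mean $\alpha$. Define $f$ with $c=1$ and with $\mu$ the limiting spectral law of $X^\top X/(d\sigma^2)$. Then $f[X^\top Z/(d\sigma^2)]$ is optimal. Moreover, there is a number $\sigma_*^2\in[2\alpha/9,\,12\alpha]$ such that some sequence of convex penalties is optimal if and only if $\sigma^2\ge\sigma_*^2$. If $X^\top X$ is a multiple of the identity, then $\sigma_*^2=2\alpha$.*

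*Proof.* Write the thin singular value decomposition as $X=\sigma\sqrt d\,U\Lambda^{1/2}V^\top$. The statistic

$$Y=\frac{Z^\top U}{\sigma\sqrt d}=O^\top V\Lambda^{1/2}+G$$

is sufficient and follows the model of Section 2, with $T=d$ and $\theta=\alpha/\sigma^2$. The linear bijection $O'\mapsto O'^\top V\Lambda^{1/2}$ preserves convexity of penalties and turns the prediction loss into our loss. It also turns the least squares criterion into a positive multiple of $\|Y-W\|_F^2$ plus a constant. Apply Theorems 1 to 4. ∎

The assumption holds almost surely for a standard Gaussian design with $n/d\to\alpha>1$. For such a design, the critical noise variance is within absolute constant factors of the number of samples per feature.

## 7 Conclusion

We have shown that the dependence on noise observed in [20] for one family of penalties has a counterpart for the whole class of convex penalties. In Gaussian denoising under (A), convexity costs nothing above a critical noise level and costs a positive amount below it. The critical level is governed by $\|W\|_F^2/d^2$. For equal lengths we have found its exact value, the best risk for each degree of convexity, and an estimator that attains this risk.

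Some questions remain open. For unequal lengths at fixed $c$, Theorem 2 characterizes $\theta^*$, but we have only the bounds (16) for its value and no formula for the excess risk. We do not know whether equal lengths always give the largest $\theta^*$. The reduction of Section 6 also uses the fact that $\|XO\|_F$ is constant on $O(d)$, so regression with fewer tasks than features will need a different argument.
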